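\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Sharp Cost of Early Stopping\\ in Discrete-Time Stochastic Interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chen, Hu and Huang proved that the Euler--Maruyama sampler of a stochastic interpolant, stopped at time $1-\delta$, reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log^2(1/\delta))$ steps when the latent variance is proportional to $t(1-t)$, and in $O(\varepsilon^{-2}\delta^{-2})$ steps when it is $t(1-t)^2$. We determine how far any analysis and any schedule can improve these bounds. In fixed dimension, and for $\varepsilon$ above a fixed power of $\delta$, the worst-case number of steps for total variation error $\varepsilon$ is $\varepsilon^{-1}\log^{3/2}(1/\delta)$ in the first case and $\varepsilon^{-1/2}\delta^{-5/4}$ in the second. Both rates are tight up to factors polylogarithmic in the rate itself. The lower bounds hold in dimension one, with the exact drift, for arbitrary step sizes. The first comes from a Riesz product that stores an independent error at each scale. The second comes from an asymmetric periodic density, along which the discretized dynamics carry a spurious current that no schedule can cancel.
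\end{abstract}

\section{Introduction}

A stochastic interpolant \cite{flows,interp} joins a source distribution to a target distribution and defines an SDE that transports one to the other. Its marginals are smoothed by Gaussian noise of size $\gamma(t)$, called the latent scale. This noise vanishes at $t=1$, so a discrete sampler stops at a time $1-\delta$ and shortens its steps as it approaches that time.

Liu et al.\ \cite{liu} gave a finite-time error bound for the Euler--Maruyama sampler in this framework. They used it to design schedules for two latent scales, and showed that these schedules have better guarantees than uniform steps. A comparison of upper bounds does not tell us whether a different schedule would do much better. For instance, it leaves open whether a polynomial dependence on $1/\delta$ is ever unavoidable. We therefore ask:

\begin{center}
\textbf{How many steps does the best schedule need to reach time $1-\delta$?}
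\end{center}

There are two difficulties. First, Girsanov's theorem compares paths, and path errors need not be visible in the output. A lower bound must find errors that survive until the last step. Second, it must cover irregular schedules, including very long steps and steps arranged so that their errors cancel.

\paragraph{Our contributions.} Table~\ref{tab} summarizes the results.

(i) For a Brownian latent scale, we prove that every schedule needs about $\varepsilon^{-1}\log^{3/2}(1/\delta)$ steps. Thus a bounded number of steps per noise scale does not suffice, even in dimension one and at constant accuracy.

(ii) For every other latent scale admitted in \cite{liu}, we prove that every schedule needs about $\varepsilon^{-1/2}\delta^{-5/4}$ steps or more.

(iii) Under the assumptions of \cite{liu}, we prove a total variation upper bound that matches (i), and matches (ii) when $\gamma(t)\asymp1-t$. Both step-size rules that \cite{liu} proposes near $t=1$ are therefore nearly optimal, although neither of the rates proved there is tight in total variation.

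\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
$\gamma^2(t)$ & Schedule & Upper bound in \cite{liu} & Our upper bound & Our lower bound\\
\midrule
$\propto t(1-t)$ & best & $\varepsilon^{-2}\ell^2$ & $\varepsilon^{-1}\ell^{3/2}$ & $\varepsilon^{-1}\ell^{3/2}/\sqrt{\log(\ell/\varepsilon)}$\\
$t(1-t)^2$ & best & $\varepsilon^{-2}\delta^{-2}$ & $\varepsilon^{-1/2}\delta^{-5/4}$ & $\varepsilon^{-1/2}\delta^{-5/4}\ell^{-3}$\\
$t(1-t)^2$ & uniform & $\varepsilon^{-2}\delta^{-3}$ & $\varepsilon^{-1/2}\delta^{-9/4}$ & $\varepsilon^{-1/2}\delta^{-9/4}\ell^{-3}$\\
\bottomrule
\end{tabular}
\caption{Steps needed for total variation error $\varepsilon$ in fixed dimension, with $\ell=\log(1/\delta)$. Section~\ref{sec:sched} gives the exact conditions. The bounds of \cite{liu} and our lower bounds also hold for KL error $\varepsilon^2$.}
\label{tab}
\end{table}

\section{Related Works}

\paragraph{Stochastic Interpolants}
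The closest work is \cite{liu}, whose Theorem 4.3, Corollary 5.2 and Corollary C.3 give the earlier bounds in Table~\ref{tab}. An ODE counterpart appears in \cite{liuode}. For Brownian interpolants, Gentiloni Silveri et al.\ \cite{dfm} prove KL bounds under moment and score conditions. Han \cite{han} obtains KL error $O(\log^2(1/\delta)/N)$ after $N$ steps under a fourth displacement moment. He also gives an example whose path error is far larger than its terminal error. We know of no earlier lower bound on the terminal error that identifies the dependence on $\delta$ over all schedules.

\paragraph{Convergence Analysis of Diffusion Models}
Girsanov-based analyses give the factor $\varepsilon^{-2}\log^2(1/\delta)$ \cite{chen,benton}. Analyses of the marginals improve $\varepsilon^{-2}$ to $\varepsilon^{-1}$ \cite{mou,liyan}. In particular, Jain and Zhang \cite{jain} obtain the upper bound $\tilde O(d\,\varepsilon^{-1}\log^{3/2}(1/\delta))$ for a different sampler with a Gaussian source. Xun and Price \cite{xun} prove lower bounds of another kind, which concern the dimension and use inexact score oracles.

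\paragraph{Bias of Langevin Discretizations}
Weak error expansions and corrected invariant densities are classical \cite{talay,lmt}, and we use both. Katsoulakis et al.\ \cite{kpr} quantify the loss of reversibility caused by discretization. That irreversibility in an asymmetric periodic potential can produce a current is the principle of the Brownian ratchet \cite{reimann}. What we need in addition is a lower bound on this current that holds for arbitrary sequences of small steps.

\section{Preliminaries: Stochastic Interpolants}

We follow the setting of \cite{liu}. An \emph{instance} consists of a coupling $(x_0,x_1)\sim\nu$ of two laws $\rho_0,\rho_1$ on $\mathbb R^d$ and a $C^2$ interpolation $I$ with $I(0,x_0,x_1)=x_0$, $I(1,x_0,x_1)=x_1$ and $\|\partial_tI\|\le C\|x_0-x_1\|$. Let $\rho(t)$ be the density of
\[x_t=I(t,x_0,x_1)+\gamma(t)z,\]
where $z\sim\mathcal N(0,I_d)$ is independent of $(x_0,x_1)$. The latent scale satisfies $\gamma^2\in C^2[0,1]$, $\gamma(0)=\gamma(1)=0$, and $\gamma>0$ on $(0,1)$. Fix a constant $\epsilon>0$ and put
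\[v(t,x)=\E[\partial_tI\mid x_t=x],\qquad s=\nabla\log\rho,\qquad b_F=v+(\epsilon-\gamma\dot\gamma)s.\]
The SDE $\dd X_t=b_F(t,X_t)\dd t+\sqrt{2\epsilon}\,\dd W_t$ has marginals $\rho(t)$ \cite{interp}. A \emph{schedule} is a deterministic sequence $0<t_0<\dots<t_N=1-\delta$ with $t_0\le1/2$. With $h_k=t_{k+1}-t_k$ and independent standard Gaussians $w_k$, the sampler is
\begin{equation}\label{eq:sampler}
X_{k+1}=X_k+h_k\hat b_F(t_k,X_k)+\sqrt{2\epsilon h_k}\,w_k .
\end{equation}
We write $\hat\rho(t_k)$ for the law of $X_k$, and set $\gamma_k=\gamma(t_k)$ and $\ell=\log(1/\delta)$.

\paragraph{Two Types of Latent Scale.}
We call $\gamma$ \emph{Brownian} if $(\gamma^2)'(1)<0$ and \emph{flat} if $(\gamma^2)'(1)=0$. Every admissible $\gamma$ is of one of these types. The scale $\sqrt{2t(1-t)}$ is Brownian. The scales $\sqrt t\,(1-t)$, $t(1-t)$ and $\sin\pi t$ are flat, and all three have $(\gamma^2)''(1)>0$.

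\section{Main Results}

We use the two assumptions of \cite{liu}, with a single parameter for the moments.

\begin{assumption}\label{a:reg}
For some $R\ge1$ and all $t$, $\E\|\partial_tI\|^8\le R^8$ and $\E\|\partial_t^2I\|^2\le R^4$.
\end{assumption}

\begin{assumption}\label{a:est}
$\sum_{k<N}h_k\E\|\hat b_F(t_k,x_{t_k})-b_F(t_k,x_{t_k})\|^2\le\varepsilon_{b_F}^2$.
\end{assumption}

Let $\Err$ denote $\TV(\rho(t_N),\hat\rho(t_N))$ when $\hat b_F=b_F$ and $\hat\rho(t_0)=\rho(t_0)$, so that discretization is the only source of error. Constants may depend on $d$, $\gamma$ and $\epsilon$, and $\delta$ is smaller than such a constant.

\begin{theorem}\label{thm:brown}
Let $\gamma$ be Brownian. For every schedule with $2\le N\le\delta^{-1/800}$, there is an instance with linear interpolation and $R=1$ such that
\[\Err\gtrsim\min\Big\{1,\ \frac{\ell^{3/2}}{N\sqrt{\log N}}\Big\}.\]
\end{theorem}

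\begin{theorem}\label{thm:flat}
Let $\gamma$ be flat. There is a constant $C_1$ with the following property. For every schedule with $N\le\delta^{-3}$ and
\[\mathcal H:=\delta^{-6}\sum_{k:\,t_{k+1}>1-2\delta}h_k^3\ \ge\ \ell^{12},\]
there is an instance with linear interpolation and $R=C_1\ell$ such that
\[\Err\gtrsim\min\{1,\ \ell^{-6}\sqrt\delta\,\mathcal H\}.\]
\end{theorem}

The steps counted in $\mathcal H$ have total length at least $\delta$, so $\mathcal H\ge\delta^{-3}N^{-2}$ for every schedule. Hence the error is of constant order when $N\le\delta^{-5/4}\ell^{-3}$.

The hard instances are one-dimensional. They extend to any $d$ by appending independent coordinates. They depend on the schedule and may have wide support, which the bounds of \cite{liu} also allow. Our third theorem gives the matching upper bounds.

\begin{theorem}\label{thm:upper}
Define $\eta_k=\epsilon h_k/\gamma_k^2$, $\xi_k=-h_k\dot\gamma(t_k)/\gamma_k$ and $\zeta_k=Rh_k/\gamma_k$ for $k<N$. Put $\eta_N=\eta_{N-1}$ and
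\[E_1=\Big(\sum_{k<N}\eta_k^3\Big)^{1/2},\qquad E_2=\Big(\sum_{k<N}\eta_k^5\Big)^{1/2}+\eta_0+\sum_{k<N}\big(|\eta_{k+1}-\eta_k|+\eta_k|\xi_k|\big).\]
Under Assumptions \ref{a:reg} and \ref{a:est},
\[\TV(\rho(t_N),\hat\rho(t_N))\lesssim\TV(\rho(t_0),\hat\rho(t_0))+\frac{\varepsilon_{b_F}}{\sqrt\epsilon}+\sum_{k<N}\Big(\eta_k\zeta_k+\frac{\zeta_k^4}{\eta_k^2}\Big)+\min\{E_1,E_2\}.\]
\end{theorem}

The corresponding term in \cite{liu} is $(\sum_k\eta_k^2)^{1/2}$. The bound $E_1$ suits Brownian scales. The bound $E_2$ suits flat scales, for which the marginals barely change during the time the sampler needs to diffuse a distance $\gamma$.

\paragraph{Proof Sketch of Theorems \ref{thm:brown} and \ref{thm:flat}}
Both proofs first show that a single very long step causes constant error on some target. Two further steps remain.

\paragraph{Step One: Finding an Error of Fixed Sign.}
For a Brownian scale, the sampler underestimates the modulation of the density $1+a\cos\omega x$. To first order in $a$, every step contributes with the same sign.

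For a flat scale, the sampler spends time of order $1/\delta$, in local units, at noise levels near $\delta$. We give it a density of the form $1+a_1\cos x+a_2\sin2x$ in these units. The Langevin diffusion for this density has no current, but its discretization with step $\theta$ drifts at speed about $a_1^2a_2\theta^2/4$. For variable steps, the drift is a local term plus a memory term. We compute both, and find that the memory term cancels at most $7/8$ of the local term.

\paragraph{Step Two: Making the Error Visible.}
For a Brownian scale, we multiply nearly $\ell$ modulations with well-separated frequencies. Their errors are almost independent and of size $\ell/N$, so they add up to nearly $\ell^{3/2}/N$. For a flat scale, we place the pattern on part of the line, so that the current moves mass between regions. The displacement $\theta^2/\delta$ reaches the diffusion length $\delta^{-1/2}$ at $\theta=\delta^{1/4}$, which corresponds to $\delta^{-5/4}$ steps.

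\paragraph{Proof Sketch of Theorem \ref{thm:upper}}
The leading one-step error is a divergence. Such errors can be charged to the variance of a bounded martingale, so they add in squares. This gives $E_1$. Comparing with a corrected density removes one more order and gives $E_2$.

\section{Limits of Schedule Design}\label{sec:sched}

In this section $t_0$ is fixed, and constants may depend on it. Call a schedule \emph{$(\varepsilon,R)$-accurate} if $\Err\le\varepsilon$ on every instance satisfying Assumption~\ref{a:reg}. The \emph{power-$p$ schedule} takes $h_k=h(1-t_k)^p$, with the last step shortened to end at $1-\delta$. Near $t=1$, Liu et al.\ use $p=1$ for the Brownian scale and $p=3/2$ for $\gamma^2=t(1-t)^2$.

\begin{corollary}\label{cor:brown}
Let $\gamma$ be Brownian, fix $R\ge1$, and let $\delta^{1/1000}\le\varepsilon\le c$. For suitable $h$, the power-$1$ schedule is $(\varepsilon,R)$-accurate with $N=O(\varepsilon^{-1}\ell^{3/2})$. Every $(\varepsilon,R)$-accurate schedule has $N=\Omega(\varepsilon^{-1}\ell^{3/2}/\sqrt{\log(\ell/\varepsilon)})$.
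\end{corollary}

\begin{corollary}\label{cor:flat}
Let $\gamma$ be flat with $(\gamma^2)''(1)>0$, let $R=C_1\ell$, and let $\ell^8\sqrt\delta\le\varepsilon\le c$. For fixed $p\in(1,2]$ and suitable $h$, the power-$p$ schedule is $(\varepsilon,R)$-accurate with $N=O(\varepsilon^{-1/2}\delta^{-5/4})$. Every $(\varepsilon,R)$-accurate schedule has $N=\Omega(\varepsilon^{-1/2}\delta^{-5/4}\ell^{-3})$. Among uniform schedules $(p=0)$, both statements hold with $\delta^{-9/4}$ in place of $\delta^{-5/4}$.
\end{corollary}

\paragraph{Comparison to a Uniform Schedule.}
For $\gamma^2=t(1-t)^2$, the upper bounds of \cite{liu} suggest that a good schedule saves a factor $1/\delta$. Corollary~\ref{cor:flat} proves that this is the true saving, up to logarithms.

\paragraph{Other Choices of $\epsilon$.}
The diffusion coefficient is taken to be constant in \cite{liu}. For flat scales this is a real restriction. The proof of Theorem~\ref{thm:upper} allows step-dependent coefficients $\epsilon_k\gtrsim|\gamma\dot\gamma(t_k)|$. In the setting of Corollary~\ref{cor:flat}, take $\epsilon_k=1-t_k$ and $p=1$. Then $\eta_k\lesssim h$, $\zeta_k\lesssim R\eta_k$ and $N\asymp\ell/h$, so $O(R^4\ell^2/\varepsilon)$ steps suffice with the exact drift. A decaying coefficient thus removes a polynomial cost that no choice of steps can remove.

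\section{Conclusion and Future Directions}

In the worst case, early stopping costs about $\log^{3/2}(1/\delta)$ steps for Brownian latent scales and about $\delta^{-5/4}$ steps for latent scales that vanish linearly. Several questions remain. Our upper bounds are in total variation, and we have not proved KL versions or optimized their dependence on $d$ and $R$. We have not closed the logarithmic gaps, or matched the bounds for smaller $\varepsilon$ than the corollaries allow. When $(\gamma^2)'(1)=(\gamma^2)''(1)=0$, Theorem~\ref{thm:flat} applies but need not be sharp.

\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:lem} contains the lemmas used for the lower bounds.
\item Appendices \ref{app:brown}, \ref{app:flat} and \ref{app:upper} prove the three theorems.
\item Appendix~\ref{app:cor} proves the corollaries.
\end{itemize}

\section*{Notations}
The positive constants $c,C$ may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. The mean of a periodic function is $\av f$, and norms on a circle use the uniform probability measure. We set $G_r=e^{r\Delta}$ and $P_v=P*\mathcal N(0,v)$. A Markov kernel $Q$ acts on functions by $Qf$ and on densities by $pQ$. We put $K=\max\{1,\|(\gamma^2)''\|_\infty\}$, so $|(\gamma^2)'|\le K$ by Rolle's theorem. Other symbols introduced in a proof are local to it.

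\section{Useful Lemmas}\label{app:lem}

\begin{lemma}\label{lem:comp}
Two Markov chains with kernels $\mathcal N(x+\theta_kf_k(x),2\theta_k)$ and $\mathcal N(x+\theta_k\tilde f_k(x),2\theta_k)$ and the same initial law have path laws within total variation $(\sum_k\theta_k\|f_k-\tilde f_k\|_\infty^2)^{1/2}$.
\end{lemma}
\begin{proof}
Apply the chain rule for KL divergence and Pinsker's inequality.
\end{proof}

\begin{lemma}[Kontorovich \cite{kont}]\label{lem:tensor}
There is a universal $c>0$ such that, for all Bernoulli laws $\mu_j,\mu_j'$,
\[\TV\Big(\bigotimes_{j\le J}\mu_j,\bigotimes_{j\le J}\mu_j'\Big)\ge c\min\Big\{1,\Big(\sum_{j\le J}\TV(\mu_j,\mu_j')^2\Big)^{1/2}\Big\}.\]
\end{lemma}

All our hard instances have $d=1$, $I=(1-t)x_0+tx_1$ and $x_0=x_1+Az'$, where $A\ge0$ and $z'$ is an independent standard Gaussian. They satisfy Assumption~\ref{a:reg} with $R=\max\{1,2A\}$. Put
\[\sigma(t)^2=A^2(1-t)^2+\gamma(t)^2,\qquad\sigma_k=\sigma(t_k).\]

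\begin{lemma}\label{lem:per}
For these instances, $\rho(t)=\rho_1*\mathcal N(0,\sigma^2)$ and $b_F=(\epsilon-\sigma\dot\sigma)s$. Moreover, let $P$ be smooth, positive and $T$-periodic. Consider the \emph{periodic sampler} on $\mathbb R/T\mathbb Z$,
\[X_{k+1}=X_k+h_k(\epsilon-\sigma\dot\sigma(t_k))(\log P_{\sigma_k^2})'(X_k)+\sqrt{2\epsilon h_k}\,w_k,\]
with initial density proportional to $P_{\sigma_0^2}$. Let $e$ be the total variation distance between its output and the normalized $P_{\sigma_N^2}$. Then the targets $\rho_1\propto P\mathbf 1_{[-nT,nT]}$ satisfy $\liminf_{n\to\infty}\Err\ge e$.
\end{lemma}
\begin{proof}
The Gaussian process $g_t=x_t-x_1$ is independent of $x_1$, and $\E[\dot g_t\mid g_t]=(\dot\sigma/\sigma)g_t$. Since $\E[g_t\mid x_t]=-\sigma^2s$, the drift $b_F=\E[\dot x_t\mid x_t]+\epsilon s$ has the stated form.

On $|x|\le nT-\sqrt n$, truncating $P$ changes each $P_{\sigma_k^2}$ and its derivative by $o(1)$, uniformly. Lift the periodic sampler to $\mathbb R$, starting from $P_{\sigma_0^2}$ restricted to $[-nT,nT]$. Its drift is bounded, so its $N$ steps stay in that region with probability $1-o(1)$. It can therefore be coupled to agree with \eqref{eq:sampler} with probability $1-o(1)$. Reduction modulo $T$ cannot increase total variation, which gives the claim.
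\end{proof}

\section{Proof of Theorem \ref{thm:brown}}\label{app:brown}

In this appendix $A=0$, so $\sigma=\gamma$.

\subsection{Excluding Long Steps}

Fix $k$, put $r^2=2(\epsilon+K)(1-t_{k+1})$, and take $\rho_1=\mathcal N(0,r^2)$. The drift is linear, with slope at most $(\epsilon+K)/r^2$ in absolute value. The steps after step $k$ therefore multiply its noise by a total factor of at least $1/2$. The output is a centered Gaussian with variance at least $\epsilon h_k/2$, whereas $\rho(t_N)$ has variance at most $r^2+K\delta\le2r^2$. If $h_k\ge8r^2/\epsilon$, then $\Err\gtrsim1$ and we are done. So we may assume
\begin{equation}\label{eq:ratio}
1-t_k\lesssim1-t_{k+1}\quad\text{for all }k,\qquad\text{and hence}\quad N\gtrsim\ell.
\end{equation}
Fix $t_*\in(1/2,1)$ with $-(\gamma^2)'\ge c$ on $[t_*,1]$, and let $k_*$ be the first index with $t_k\ge t_*$. Below we only use indices $k\ge k_*$. For these, $\gamma_k^2\asymp1-t_k\asymp\gamma_{k+1}^2$. Also $\gamma_{k_*}\asymp1$.

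\subsection{The Error at One Frequency}

For a frequency $\omega$ and a small amplitude $a$, put
\[q_k=e^{-\omega^2\gamma_k^2/2},\quad p_k=1+aq_k\cos x,\quad\theta_k=\epsilon\omega^2h_k,\quad\alpha_k=\omega^2h_k(\epsilon-\gamma\dot\gamma(t_k))\asymp\theta_k.\]
Let $Z^\omega$ be the chain on $\mathbb R/2\pi\mathbb Z$ with $Z_{k_*}\sim p_{k_*}$ and kernels $Q_k$ given by
\[Z_{k+1}=Z_k+\alpha_k(\log p_k)'(Z_k)+\sqrt{2\theta_k}\,w_k.\]
Its error is $D(\omega)=aq_N/2-\E\cos Z_N$.

\begin{lemma}\label{lem:one}
For small $a$ and $\omega^2\ge1/a$, with constants independent of $a$,
\[D(\omega)\ge\sum_{k\ge k_*}\theta_k^2\Big(ca\,e^{-C\omega^2(1-t_k)}-Ca^2e^{-c\omega^2(1-t_k)}\Big).\]
\end{lemma}
\begin{proof}
Let $\alpha_k^*=\theta_k+\log(q_{k+1}/q_k)$. Then $\alpha_k^*\asymp\theta_k$ and $|\alpha_k^*-\alpha_k|\lesssim\omega^2h_k^2\lesssim a\theta_k^2$. We claim that $d_k=p_kQ_k-p_{k+1}$ satisfies
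\[\|d_k\|_1\lesssim aq_{k+1}\theta_k^2 .\]
If $\theta_k\le1$, the drift map is a diffeomorphism of the circle and sends $p_k$ to $p_k-\alpha_kp_k''+O(aq_k\theta_k^2)$. Adding the noise gives $1+aq_k(1+\alpha_k-\theta_k)\cos x+O(aq_k\theta_k^2)$, which proves the claim. If $\theta_k>1$, compare with a driftless step from the uniform law. Lemma~\ref{lem:comp} gives $\|p_kQ_k-1\|_1\lesssim aq_k\sqrt{\theta_k}$, and the claim follows again.

Let $e_k$ be the density of $Z_k$ minus $p_k$. Since $e_{k+1}=e_kQ_k+d_k$, we have $\|e_k\|_1\lesssim a\sum_iq_{i+1}\theta_i^2$. The identity $Q_k\cos(x)=e^{-\theta_k}\cos(x+\alpha_kp_k'/p_k)$ gives
\begin{align*}
\av{e_{k+1}\cos}&=e^{-\theta_k}\av{e_k\cos}+\av{d_k\cos}+O(aq_k\theta_k\|e_k\|_1),\\
\av{d_k\cos}&=\tfrac a2\big(q_ke^{-\theta_k}(1+\alpha_k)-q_{k+1}\big)+O(a^2q_k\theta_k^2)\\
&=-\tfrac a2q_{k+1}\big(1-e^{-\alpha_k^*}(1+\alpha_k^*)\big)+O(a^2q_k\theta_k^2).
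\end{align*}
Unroll this recursion for $D(\omega)=-\av{e_N\cos}$. For the main terms, use $1-e^{-u}(1+u)\ge u^2e^{-u}/2$ and $\sum_{i\ge k}\theta_i\le\epsilon\omega^2(1-t_k)$. For the errors, use $\sum_kq_k\theta_k\lesssim1$ and $q_{k+1}\le e^{-c\omega^2(1-t_k)}$, which follows from \eqref{eq:ratio}.
\end{proof}

\subsection{Choosing the Frequencies}

Put $H=20\log N\le\ell/40$, $J=\lfloor\ell/(4H)\rfloor$ and $\mathcal U=[\ell/8,\ell/8+JH]$. Let $\mathcal U_0$ be $\mathcal U$ with length $H$ removed from each end, and let $\chi(u)=e^{-\operatorname{dist}(u,\mathcal U_0)}$. Write
\[u_k=-\tfrac12\log(1-t_k),\qquad y_k=h_k/(1-t_k)\le1.\]
For $\omega=e^u$ we have $\omega^2(1-t_k)=e^{2(u-u_k)}$ and $\theta_k=\epsilon y_ke^{2(u-u_k)}$.

Integrate Lemma~\ref{lem:one} against $\chi$ over $\mathcal U$, using $\chi(u)/\chi(u')\le e^{|u-u'|}$. An index with $u_k\in\mathcal U$ contributes at least $(ca-Ca^2)y_k^2\chi(u_k)$. Any other index contributes at least $-Ce^{-H}$. Fix $a$ so small that $ca-Ca^2>0$. By \eqref{eq:ratio}, $u_{k+1}-u_k\lesssim y_k$, so $\sum_{u_k\in\mathcal U_0}y_k\gtrsim\ell$. Cauchy--Schwarz now gives
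\[\int_{\mathcal U}|D(e^u)|\,\dd u\ge c\ell^2/N-CN^{-19}\gtrsim\ell^2/N.\]
Split $\mathcal U$ into arithmetic progressions of difference $H$. One of them gives frequencies $\omega_j=\omega_1N^{20(j-1)}$, $j\le J$, with $\sum_j|D(\omega_j)|\gtrsim\ell^2/(NH)$. Therefore
\begin{equation}\label{eq:l2}
\Big(\sum_{j\le J}D(\omega_j)^2\Big)^{1/2}\gtrsim\frac{\ell^{3/2}}{N\sqrt{\log N}}.
\end{equation}

\subsection{Independence of the Scales}

We apply Lemma~\ref{lem:per} to the Riesz product $P(x)=\prod_{j\le J}(1+a\cos\omega_jx)$. Define \emph{stage $j$} as the indices with $N^{-10}<\omega_j\gamma_k\le N^{10}$. The stages are consecutive. By the choice of $\mathcal U$, they lie strictly between $k_*$ and $N$.

\paragraph{Only one frequency acts in each stage.}
In stage $j$, write $P=UfV$, where $f=1+a\cos\omega_jx$, and $U$ and $V$ collect the lower and higher frequencies. We have $|(\log U)'|\lesssim N^{-10}/\gamma_k$. The function $V$ is nonnegative, with mean one and period $T=2\pi N^{-20}/\omega_j$. Hence $V-1$ has a primitive bounded by $T$, and $|\int F(V-1)|\le T\|F'\|_{L^1(\mathbb R)}$ for $F\in W^{1,1}(\mathbb R)$.

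Apply these facts to the Gaussian integrals
\[\gamma_k^iP^{(i)}_{\gamma_k^2}(x)=\E[z^iP(x+\gamma_kz)],\qquad i=0,1,\]
after dividing by $U(x)$. Replacing $V$ by $1$ costs $O(T(\omega_j+\gamma_k^{-1}))=O(N^{-10})$. Then replacing $U(x+\gamma_kz)/U(x)$ by $1$ costs $O(N^{-10})$. Thus
\[(\log P_{\gamma_k^2})'=(\log f_{\gamma_k^2})'+O(N^{-10}/\gamma_k).\]
Since $h_k\lesssim\gamma_k^2$, Lemma~\ref{lem:comp} lets us use the single-frequency drift in every stage, at a total cost $O(N^{-9})$. In stage $j$, the phase $\omega_jX_k$ then follows the kernels of $Z^{\omega_j}$.

\paragraph{Each stage forgets the past.}
Consider the first part of stage $j$, where $\omega_j\gamma_k>N$. There $q_k\le e^{-N^2/2}$, and $\sum\theta_k\asymp N^{20}$ by \eqref{eq:ratio}. By Lemma~\ref{lem:comp}, the phase is then within $O(N^{-10})$ of uniform, whatever its starting point. So, conditionally on all earlier stages, the phase at the end of stage $j$ has a law within $O(N^{-10})$ of that of $Z^{\omega_j}$ at the same index.

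\paragraph{Later stages preserve the phase.}
From stage $1$ onward the drift is $O(1/\gamma_k)$. Hence $\E|X_N-X_k|\lesssim\gamma_k$. After stage $j$, the phase $\omega_jX$ therefore moves by $O(N^{-10})$ in expectation. The same holds for $Z^{\omega_j}$.

\paragraph{The test.}
Given $x$, draw $J$ independent bits with success probabilities $(1+\cos\omega_jx)/2$. Recall that $J\lesssim N$. For $x=X_N$, the last three paragraphs show that the bits are within $O(N^{-8})$ of independent bits with parameters $(1+\E\cos Z_N^{\omega_j})/2$.

For $x\sim P$, the bits are exactly independent, with parameter $(1+a/2)/2$. Indeed, no nontrivial sum $\sum_jn_j\omega_j$ with integers $|n_j|\le2$ vanishes. Adding $\gamma_Nz$ to $x$ changes their law by $O(N^{-9})$, since $\omega_J\gamma_N\le N^{-10}$.

The two parameters for bit $j$ differ by $D(\omega_j)/2+O(N^{-20})$. Lemma~\ref{lem:tensor}, \eqref{eq:l2} and data processing prove the theorem. \qed

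\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}

Flatness gives $|(\gamma^2)'|\le K(1-t)$. We always take $A^2\ge K$. Then $\sigma$ is decreasing, and
\begin{equation}\label{eq:sigma}
A^2(1-t)^2\le\sigma^2\le2A^2(1-t)^2,\qquad1\le\beta_k:=1-\frac{\sigma\dot\sigma(t_k)}\epsilon\le1+CA^2(1-t_k).
\end{equation}

\subsection{Excluding Long Steps}

\begin{lemma}\label{lem:trap}
There is a constant $C_0$ such that, if $N\le\delta^{-3}$ and $h_k>C_0\ell(1-t_{k+1})^2$ for some $k$, then $\Err\ge1/3$ on an instance with $A^2=K$.
\end{lemma}
\begin{proof}
Take the last such $k$, so that $h_j\le h_k$ for $j>k$. Measure length in units of $\sqrt{\epsilon h_k/400}$, and let $m=64\ell$. In these units the sampler reads
\[Y_{j+1}=Y_j+\beta_j\theta_js_j(Y_j)+\sqrt{2\theta_j}\,w_j,\]
where $s_j$ is the score and $\theta_j\le\theta_k=400$ for $j>k$. For large $C_0$, the smoothing variance satisfies $\sigma_j^2\le1/(4m)$ for $j>k$. Choose
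\[\rho_1=\tfrac12\delta_0+\tfrac14\mathcal N(m,m)+\tfrac14\mathcal N(-m,m).\]
After smoothing, the two Gaussians together have score $\vartheta\tanh(\vartheta y)-\vartheta y/m$, where $\vartheta=m/(m+\sigma_j^2)$. For $y\ge1$, the ratio of the smoothed atom to these Gaussians is at most $2\sigma_j^{-2}e^{-y^2/(4\sigma_j^2)}$. The atom therefore changes the score by $o(1)$ as $\delta\to0$, uniformly in $y\ge1$. Since $\tanh1>3/4$,
\[s_j(y)\ge3/4-y/m\qquad(y\ge1,\ j>k).\]
Let $U(y)=e^{-|y|/2}$. For $Y_j=y\ge1$,
\[\E[U(Y_{j+1})\mid Y_j]\le\exp\big(-y/2-\beta_j\theta_js_j(y)/2+\theta_j/4\big).\]
This is at most $U(y)$ if $y\le m/4$, and at most $e^{100-y/4}\le e^{100}\delta^4$ otherwise. The case $y\le-1$ is symmetric.

The density of $Y_{k+1}$ is at most $(1600\pi)^{-1/2}$, so $\E U(Y_{k+1})<0.06$. Optional stopping at the first visit to $[-1,1]$ gives
\[\Pr(|Y_N|\le1)\le e^{1/2}(0.06+e^{100}N\delta^4)\le0.1\]
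for small $\delta$. The true law gives this interval mass at least $1/2-o(1)$.
\end{proof}

\subsection{The Current Generated by Arbitrary Small Steps}

\begin{lemma}\label{lem:ratchet}
There are absolute constants $a_0,C$ with the following property. Let $0<a\le a_0$, $0\le q_0\le\dots\le q_n\le1$ and $0<\theta_k\le a^4$. Consider the chain on $\mathbb R$
\[Z_{k+1}=Z_k+\theta_k(\log p_k)'(Z_k)+\sqrt{2\theta_k}\,w_k,\qquad p_k=1+a(q_k\cos x+q_k^4\sin2x).\]
Put $M=\sum_{k<n}\theta_k^3q_k^6$, $M'=\sum_{k<n}\theta_k^3q_k$ and $T=\sum_{k<n}\theta_k$. For every starting point and every $u>0$,
\begin{gather}
\E[Z_n-Z_0]\ge\tfrac18a^3M-Ca^4M'-C,\label{eq:mean}\\
\Pr\Big(\max_k|Z_k-Z_0|>C(1+M'+\sqrt{Tu})\Big)\le2e^{-u}.\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $a$.

\emph{Step 1: the frozen diffusion.}
Fix $q\in[0,1]$ and the corresponding $p$. Put $s=p'/p$, $\mathcal L=\partial^2+s\partial$ and $S_r=e^{r\mathcal L}$. The function $s$ and its derivatives are $O(aq)$.

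For periodic $f$, the function $\phi=(S_rf)'$ has mean zero and solves $\partial_r\phi=\phi''+(s\phi)'$. For $m\le20$ and small $a$, Poincar\'e's inequality gives
\[\tfrac12\partial_r\|\phi^{(m)}\|_2^2\le-(1-Ca)\|\phi^{(m+1)}\|_2^2\le-\tfrac34\|\phi^{(m)}\|_2^2.\]
Since $p$ is invariant, it follows that
\begin{equation}\label{eq:decay}
\|S_rf-\av{pf}\|_{C^m}\lesssim e^{-3r/4}\|f\|_{C^{m+1}}\qquad(m\le20).
\end{equation}
The Euler kernel with step $\theta$ has the Taylor expansion $Q\sim\sum_j\theta^jD_j$, where $D_j=\frac1{j!}\sum_i\binom jis^i\partial^{2j-i}$. In particular,
\begin{equation}\label{eq:weak}
Qf-S_\theta f=\theta^2\mathcal Ef+O(\theta^3\|f'\|_{C^5}),\qquad\mathcal Ef:=D_2f-\tfrac12\mathcal L^2f=-\tfrac12(s''+ss')f'-s'f''.
\end{equation}
Define $y$ by $y(0)=0$ and $y'=c_q/p$, where $c_q=1/\av{1/p}=1+O(a^2)$. Then $y(x)-x$ is periodic, $\mathcal Ly=0$, and $y''$ and its derivatives are $O(q)$. Hence
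\begin{equation}\label{eq:y}
Qy-y=\theta^2g+\theta^3D_3y+O(q\theta^4),\qquad g:=\mathcal Ey=-\tfrac{c_q}2(s'/p)'.
\end{equation}
We have $\av{pg}=\frac{c_q}2\av{ss'-s''}=0$, so $\|S_rg\|_{C^{20}}\lesssim qe^{-3r/4}$.

We also need that $q\mapsto S_rg$ is $Ce^{-r/2}$-Lipschitz in the supremum norm. For its $x$-derivative, this follows from Duhamel's formula and \eqref{eq:decay}. The condition $\av{pS_rg}=0$ then controls the additive constant.

\emph{Step 2: an approximate martingale.}
Let $\tau_k=\sum_{j<k}\theta_j$. Using superscripts for the value of $q$, define
\[\Phi_k^q=\sum_{k\le j<n}\theta_j^2S^q_{\tau_j-\tau_k}g^q,\qquad H_k=y^{q_k}+\Phi_k^{q_k}.\]
Then $|H_k(x)-x|+|H_k'(x)|\lesssim1$. Put
\[F_k=\theta_k^3D_3y+\theta_k^2\mathcal E\Phi_{k+1}\ \ (\text{at }q=q_k),\qquad m_k=q_k\theta_k^2\Big(\theta_k+\sum_{j>k}\theta_j^2e^{-(\tau_j-\tau_{k+1})/2}\Big).\]
We have $\|F_k\|_{C^{10}}\lesssim m_k\lesssim\theta_k$. Let $Q_k$ be the kernel of step $k$. Since $\Phi_k=\theta_k^2g+S_{\theta_k}\Phi_{k+1}$, equations \eqref{eq:weak} and \eqref{eq:y} give
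\begin{equation}\label{eq:mart}
Q_kH_{k+1}-H_k=F_k+O(a^4m_k+q_{k+1}-q_k).
\end{equation}
For $k<j$ and $i\in\{1,6\}$, monotonicity of $q$ gives $q_k^i\theta_k^2\theta_j^2\le\frac12\theta_k\theta_j(q_k^i\theta_k^2+q_j^i\theta_j^2)$. Comparing sums with integrals, we obtain for $\mu>0$
\begin{equation}\label{eq:schur}
\sum_{k<j}q_k^i\theta_k^2\theta_j^2e^{-\mu(\tau_j-\tau_{k+1})}\le\frac{e^{\mu a^4}}\mu\sum_kq_k^i\theta_k^3 .
\end{equation}
In particular $\sum_km_k\lesssim M'$. Thus $Z_k-Z_0$ is a martingale plus a term bounded by $C(1+M')$. The $k$th martingale increment is a $C\sqrt{\theta_k}$-Lipschitz function of $w_k$. Gaussian concentration and Doob's inequality give \eqref{eq:conc}.

\emph{Step 3: averaging.}
Telescope $\E f_j(Z_j)$ over $j\le k$, where $f_j=S^{q_k}_{\tau_k-\tau_j}F_k$. By \eqref{eq:decay} and \eqref{eq:weak},
\[|\E F_k(Z_k)-\av{p_kF_k}|\lesssim m_k\Big(e^{-\tau_k/2}+\sum_{j<k}\theta_j(\theta_j+q_k-q_j)e^{-(\tau_k-\tau_j)/2}\Big).\]
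The sum of the right side over $k$ is $O(1+a^4M')$. For the terms with $q_k-q_j$, use $m_k\lesssim\theta_k$ and the bound $\sum_{j\le i<k}\theta_j\theta_ke^{-(\tau_k-\tau_j)/2}\lesssim1$, valid for each $i$. Summing \eqref{eq:mart} now yields
\begin{equation}\label{eq:avg}
\E[Z_n-Z_0]=\sum_k\av{p_kF_k}+O(1+a^4M').
\end{equation}

\emph{Step 4: the local term.}
Write $a_1=aq$ and $a_2=aq^4$. Then $V:=\log p=a_1\cos x+a_2\sin2x+O(a^2q^2)$. Repeated differentiation of $y'=c_qe^{-V}$ gives
\[6pD_3y/c_q=-s^2s''-6s(s')^2+2ss'''+10s's''-s''''.\]
The mean of the right side is $-4\av{s(s')^2}$. To leading order, $\av{s(s')^2}=-\frac32a_1^2a_2$. Therefore
\begin{equation}\label{eq:local}
\av{pD_3y}=a^3q^6+O(a^4q).
\end{equation}

\emph{Step 5: the memory term.}
Integration by parts gives $\av{p\mathcal Ef}=-\frac12\av{(ps')''f}$, so
\[\av{p\,\mathcal ES_rg}=\tfrac{c_q}4\av{(ps')''\,S_r(s'/p)'}.\]
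Insert the expansions
\begin{gather*}
(ps')''=V''''+(VV'')''+O(a^3q^3),\qquad(s'/p)'=V'''-(VV'')'+O(a^3q^3),\\
S_r=G_r+\int_0^rG_{r-u}\,s\partial G_u\,\dd u+\int_0^r\!\!\int_0^uG_{r-u}\,s\partial S_{u-u'}\,s\partial G_{u'}\,\dd u'\dd u.
\end{gather*}
Every semigroup here is differentiated or paired with a function of mean zero, so \eqref{eq:decay} applies to each. The terms of order at least four in $aq$ thus total $O(a^4qe^{-r/2})$. The quadratic term $\av{V''''G_rV'''}$ is the mean of a derivative and vanishes.

In the cubic terms we may take $V=a_1\cos x+a_2\sin2x$. Then
\[VV''=-\tfrac12a_1^2\cos2x-\tfrac52a_1a_2\sin x+(\text{frequencies }0,3,4),\]
and
\[\av{(VV'')''G_rV'''}=-\av{V''''G_r(VV'')'}=a_1^2a_2\big(\tfrac54e^{-r}-8e^{-4r}\big).\]
For the remaining cubic term, use $V''''=a_1\cos x+16a_2\sin2x$, $\av{V'\cos^2x}=a_2/2$, $\av{V'\cos x\sin2x}=-a_1/4$ and $\av{V'\sin^22x}=0$. They give
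\[\int_0^r\av{V'\,(G_{r-u}V'''')(G_uV'''')}\,\dd u=a_1^2a_2\big(\tfrac r2e^{-r}-\tfrac83(e^{-r}-e^{-4r})\big).\]
Adding the three terms and dividing by $4$,
\begin{equation}\label{eq:memory}
\av{p\,\mathcal ES_rg}=a^3q^6\Big(\frac r8e^{-r}-\frac1{24}e^{-r}-\frac{10}3e^{-4r}\Big)+O(a^4qe^{-r/2}).
\end{equation}

\emph{Step 6: conclusion.}
Insert \eqref{eq:local} and \eqref{eq:memory} into \eqref{eq:avg}. The local terms give $a^3M$, and the remainders give $O(a^4M')$. Drop the positive term of \eqref{eq:memory}. By \eqref{eq:schur}, the negative terms remove at most
\[e^{4a^4}\Big(\frac1{24}+\frac{10}{12}\Big)a^3M=\frac78e^{4a^4}a^3M.\]
Since $M\le M'$, this proves \eqref{eq:mean}.
\end{proof}

\subsection{From the Current to the Terminal Error}

By Lemma~\ref{lem:trap}, we may assume $h_k\le C_0\ell(1-t_{k+1})^2$ for all $k$. Fix $a\le a_0$ with $a^3/8-216Ca^4\ge a^3/10$, where $C$ is the constant of Lemma~\ref{lem:ratchet}. Take $A=C_1\ell/2$ with $C_1$ large.

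\paragraph{The wavelength.}
Choose $\lambda\ge A\delta$ to maximize
\[\mathcal M(\lambda)=\sum_{k<N}(\epsilon h_k/\lambda^2)^3e^{-3\sigma_k^2/\lambda^2}.\]
A maximizer exists because $\mathcal M$ vanishes at infinity. Put $\theta_k=\epsilon h_k/\lambda^2$, $v_k=\sigma_k^2/\lambda^2$, $q_k=e^{-v_k/2}$ and $M=\mathcal M(\lambda)=\sum_k\theta_k^3q_k^6$. Maximality gives
\begin{equation}\label{eq:216}
\sum_k\theta_k^3q_k=216\,\mathcal M(\sqrt6\lambda)\le216M.
\end{equation}
The steps counted in $\mathcal H$ have $1-t_k\le3\delta$. So by \eqref{eq:sigma},
\[M\ge\mathcal M(A\delta)\gtrsim\ell^{-6}\mathcal H\ge\ell^6.\]
On the other hand $\theta_k\le v_k$, so $M\lesssim\sum_k\theta_ke^{-v_k}\lesssim1/\lambda$. Hence $\delta\le\lambda\lesssim\ell^{-6}$.

Let $k_0\ge1$ be the first index with $v_k\le100\ell$. For $k\ge k_0$ we have $1-t_k\le\lambda$ and $\theta_k\le C\ell^2/A^2\le a^4$. In particular $\sum_{k\ge k_0}\theta_k\le\epsilon/\lambda$. The indices $k<k_0$ contribute $o(1)$ to $M$. By \eqref{eq:mean} and \eqref{eq:216}, the chain of Lemma~\ref{lem:ratchet}, run from $k_0$ to $N$, has mean displacement at least $cM-C$ from every starting point. We call it the \emph{pure chain}.

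\paragraph{The target.}
Let $L$ be the least multiple of $40\pi$ above $C_2(M+\sqrt{\ell/\lambda})$. For large $C_2$, \eqref{eq:conc} shows that the pure chain, started at any index $k\ge k_0$ and any point, stays within $L/100$ of that point with probability at least $1-\delta^{10}$. So does the driftless chain.

Fix a smooth $1$-periodic $\psi$ with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ on $[\frac38,\frac58]$. Apply Lemma~\ref{lem:per} to $P(x)=\Pi(x/\lambda)$, where
\[\Pi(x)=1+a\psi(x/L)(\cos x+\sin2x).\]
In the variable $Z=X/\lambda$, the periodic sampler is
\[Z_{k+1}=Z_k+\beta_k\theta_k(\log\Pi_{v_k})'(Z_k)+\sqrt{2\theta_k}\,w_k.\]
Let $F$ be the $L$-periodic indicator of $[0,L/2)$. Integration by parts shows that $\Pi-1$ has integral $O(1)$ over every interval of length at most $L$. The same then holds for $\Pi_{v_N}-1$. So the true terminal mean of $F$ is $1/2+O(1/L)$.

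\paragraph{A simpler chain.}
The Fourier coefficients of $\psi$ decay faster than any power. The modes of $\Pi-1$ with frequency below $1/2$ therefore have total amplitude $O(L^{-20})$. For $k<k_0$ this gives
\[\|\Pi_{v_k}-1\|_{C^1}\lesssim e^{-v_k/8}+L^{-20}\lesssim\lambda^{10}.\]
For $k\ge k_0$, Gaussian tails give $\Pi_{v_k}=p_k+O(e^{-c/\lambda})$ within $L/10$ of $L\mathbb Z$, and $\Pi_{v_k}=1+O(e^{-c/\lambda})$ within $L/10$ of $L/2+L\mathbb Z$. The same estimates hold for first derivatives.

We now make three changes. We start from the uniform law, and drop the drift before $k_0$. From $k_0$ onward, we replace $\beta_k=1+O(A^2\lambda)$ by $1$. In the two regions just described, we use exactly the pure drift and zero drift, respectively. By Lemma~\ref{lem:comp}, these changes cost $O(\ell^2\sqrt\lambda)$ in total variation. In the modified chain, $Z_{k_0}$ is uniform modulo $L$.

\paragraph{The flux.}
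With probability $1-O(\delta^{10})$, no single step from $k_0$ onward exceeds $L/100$. We split $\E[F(Z_N)-F(Z_{k_0})]$ according to the starting point. Each of the following statements holds up to $O(\delta^{10})$.

A path starting more than $L/20$ from $\frac L2\mathbb Z$ contributes zero. When it first comes within $L/20$ of this set, it is still at distance at least $L/25$. It then follows the pure or driftless chain and moves at most $L/100$.

Paths starting within $L/20$ of $L/2$ follow the driftless chain. Their total contribution is zero by reflection symmetry.

Paths starting within $L/20=2\pi n_0$ of $0$ follow the pure chain. Let $Z^x$ be its output from $x$, and group the starting points modulo $2\pi$. These paths contribute
\[\frac1L\int_0^{2\pi}\E\sum_{j=-n_0}^{n_0-1}\big(\mathbf 1\{Z^x+2\pi j\ge0\}-\mathbf 1\{j\ge0\}\big)\,\dd x .\]
The sum equals $\lfloor Z^x/2\pi\rfloor$ clipped to $[-n_0,n_0]$. Clipping occurs with probability at most $\delta^{10}$, and $\E|Z^x|^2\lesssim\delta^{-2}$, so it changes the mean by $o(1)$. The contribution is therefore at least $(cM-C)/L$.

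Altogether, the error of the periodic sampler is at least
\[\frac{cM-C}L-C\ell^2\sqrt\lambda\ \gtrsim\ \min\{1,M\sqrt{\lambda/\ell}\}.\]
Here we used $M\gtrsim\ell^6$ and $\lambda\lesssim\ell^{-6}$. Finally $\lambda/\ell\gtrsim\delta$ and $M\gtrsim\ell^{-6}\mathcal H$, which proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We may assume that all $\eta_k$ and $\zeta_k$ are below a small constant, since otherwise the bound is trivial. The only property of $\epsilon$ that we use is $|\xi_k|\lesssim\eta_k$, so $\epsilon$ may depend on $k$. Put
\[e_k^2=\epsilon^{-1}h_k\E\|(\hat b_F-b_F)(t_k,x_{t_k})\|^2,\qquad r_k=\eta_k\zeta_k+\zeta_k^4/\eta_k^2\ \ge\ \zeta_k^2.\]

\subsection{One-Step Expansions}

Fix $k$, drop it from the notation, and rescale space so that $\gamma_k=1$. The step with exact drift has kernel
\[Q(x)=\mathcal N(x+\alpha s(x)+u(x),2\eta I_d),\qquad\alpha=\eta+\xi=O(\eta),\]
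where $u$ is the rescaled $hv$. Let $Q^0$ be the kernel with $u$ removed, and $\hat Q$ the kernel with the estimated drift. Put $V=\log\rho$.

Differentiating the Gaussian kernel gives $\partial^\beta\rho/\rho=\E[H_\beta(z)\mid x_t]$ and $\partial^\beta(\rho v)/\rho=\E[H_\beta(z)\partial_tI\mid x_t]$ for polynomials $H_\beta$. Hence every derivative of $V$ of positive order is $O(1)$ in every $L^p(\rho)$, $p<\infty$. By H\"older's inequality, $u$ and its derivatives are $O(\zeta)$ in $L^5(\rho)$.

Let $\mathcal P$ denote the functions $\rho g$, where $g$ is a polynomial in these derivatives of $V$, with degree, order and coefficients bounded by constants. Differentiation preserves this form, and all such functions are $O(1)$ in $L^1$. Define
\[A_mf=\sum_{i+j=m}\frac{\eta^i(-\alpha)^j}{i!\,j!}\Delta^i\dv^j(fs^{\otimes j}).\]
For $f\in\mathcal P$ and $m\ge1$, this is $\eta^m$ times the divergence of a field in $\mathcal P^d$.

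\begin{lemma}\label{lem:exp}
Let $\varphi$ be smooth with bounded derivatives and $|\varphi|\le1$. For $f\in\mathcal P$, $F\in\mathcal P^d$ and $|\beta|\le1$, with constants independent of $\varphi$,
\begin{align}
\int fQ^0\partial^\beta\varphi&=\sum_{m\le4}\int(A_mf)\,\partial^\beta\varphi+O(\eta^5),\label{eq:E1}\\
\Big|\int F\cdot\nabla\varphi\Big|&\lesssim\eta^{-1/2}\Big(\int\rho\,\Var_{Q^0}\varphi\Big)^{1/2}+\eta^2,\label{eq:E2}\\
\int f(Q-Q^0)\varphi&=\int fu\cdot\nabla\varphi+O(r).\label{eq:E3}
\end{align}
\end{lemma}
\begin{proof}
We have $Q^0\varphi(x)=(G_\eta\varphi)(x+\alpha s(x))$ and $\|\nabla^jG_\eta\varphi\|_\infty\lesssim\eta^{-j/2}$.

For \eqref{eq:E1}, expand in $\alpha s$ through degree $10$. The remainder is $O(\eta^5|s|^{11})$. Move all derivatives off $\varphi$ by integration by parts. Then expand $G_\eta$ in powers of $\eta\Delta$, which is valid in $L^1$ on $\mathcal P$.

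For \eqref{eq:E2}, apply \eqref{eq:E1} to the components of $\tilde F=F-A_1F$. This gives $\int\tilde F\cdot Q^0\nabla\varphi=\int F\cdot\nabla\varphi+O(\eta^2)$. Gaussian integration by parts gives $|Q^0\nabla\varphi|^2\le\Var_{Q^0}\varphi/(2\eta)$. Now use Cauchy--Schwarz.

For \eqref{eq:E3}, expand $Q\varphi$ in $u$ through degree $3$. The remainder integrates to $O(\zeta^4/\eta^2)$. In the term of degree $i\in\{1,2,3\}$, expand in $\alpha s$ through degree $4$. The new remainder integrates to $O(\zeta^i\eta^{(5-i)/2})$. Integrating by parts as before,
\[\int fu^{\otimes i}\cdot Q^0\nabla^i\varphi=\int fu^{\otimes i}\cdot\nabla^i\varphi+O(\eta\zeta^i)=O(\zeta^i).\]
Use the first equality for $i=1$ and the second for $i=2,3$.
\end{proof}

Next we expand the true marginals. Regard the density of $I(t)+\sqrt g\,z$ as a function of $(t,g)$. Then $\partial_g\rho=\frac12\Delta\rho$ and $h\partial_t\rho=-\dv(\rho u)$. Assumption~\ref{a:reg} and the boundedness of $\gamma$ give $\|h^2\partial_t^2\rho\|_1\lesssim\zeta^2$. Over one step, $g$ changes from $1$ to $1-2\xi+O(\zeta^2)$. Taylor's formula gives, in $L^1$,
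\begin{equation}\label{eq:E4}
\rho(t_{k+1})=\rho-\dv(\rho u)-\xi\Delta\rho+\tfrac12\xi^2\Delta^2\rho+O(|\xi|^3+r).
\end{equation}
Define the scale-invariant correction $B=g(\frac12\Delta V+\frac14|\nabla V|^2)$, and write $B_k$ for its value at $t_k$. The same differentiation gives
\begin{equation}\label{eq:E5}
\|\rho(t_{k+1})B_{k+1}-\rho(t_k)B_k\|_1\lesssim|\xi|+\zeta.
\end{equation}
Since $g\nabla^2V=\operatorname{Cov}(z\mid x_t)-I_d$, we have $B\ge-d/2$.

Finally, $A_1\rho=-\xi\Delta\rho$. When $\xi=0$, direct calculation gives
\[A_2\rho=-\tfrac12\eta^2\dv^2(\rho\nabla^2V)=-\eta^2\dv(\rho\nabla B)=-\eta A_1(\rho B).\]
In general, therefore,
\begin{equation}\label{eq:E6}
\|A_2\rho+\eta A_1(\rho B)\|_1\lesssim\eta|\xi|.
\end{equation}

\subsection{Summing the Errors}

We compare the sampler with unnormalized densities $\pi_k$. For the bounds $E_1$ and $E_2$, respectively, take
\begin{align*}
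\pi_k&=\rho(t_k),& a_k^2&=\eta_k^3+e_k^2,& r_k'&=r_k;\\
\pi_k&=\rho(t_k)(1+\eta_kB_k),& a_k^2&=\eta_k^5+e_k^2,& r_k'&=r_k+|\eta_{k+1}-\eta_k|+\eta_k|\xi_k|.
\end{align*}
In both cases $\pi_k\ge\rho(t_k)/2$. Put $\mathcal V_k(\varphi)=\int\pi_k\Var_{\hat Q_k}\varphi$. We claim that for $|\varphi|\le1$,
\begin{equation}\label{eq:step}
\Big|\int\pi_k\hat Q_k\varphi-\int\pi_{k+1}\varphi\Big|\lesssim a_k\sqrt{\mathcal V_k(\varphi)}+a_k^2+r_k'.
\end{equation}
By approximation we may take $\varphi$ smooth. Equations \eqref{eq:E1} and \eqref{eq:E3}--\eqref{eq:E6} give, for some $F\in\mathcal P^d$,
\[\int\pi_kQ\varphi-\int\pi_{k+1}\varphi=\eta^m\int F\cdot\nabla\varphi+O(a_k^2+r_k'),\]
with $m=2$ in the first case and $m=3$ in the second. We bound the main term by \eqref{eq:E2}.

It remains to pass from $Q^0$ and $Q$ to $\hat Q$. For densities $p,p'$, let $\mathsf h=\|\sqrt p-\sqrt{p'}\|_2$. Centering $\varphi$ at its $p'$-mean gives
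\[\sqrt{\Var_p\varphi}\le\sqrt{\Var_{p'}\varphi}+2\mathsf h,\qquad\Big|\int(p-p')\varphi\Big|\le2\mathsf h\big(\sqrt{\Var_{p'}\varphi}+\mathsf h\big).\]
For Gaussians with covariance $2\eta I_d$ and means at distance $b$, we have $\mathsf h^2\le\min\{2,b^2/(8\eta)\}$.

Apply the first inequality to $Q^0$ and $\hat Q$. The extra error is $O(\eta^{m-1/2}(\zeta/\sqrt\eta+e_k))=O(r_k+a_k^2)$. Apply the second to $Q$ and $\hat Q$. Here $\int\pi_k\mathsf h^2\lesssim e_k^2+\eta^5$, because $\pi_k\le\rho\,(2+|\eta B|^5)$. This proves \eqref{eq:step}.

Now fix $|\varphi_N|\le1$ and define $\varphi_k=\hat Q_k\varphi_{k+1}$. Put
\[\mathcal V=\sum_k\mathcal V_k(\varphi_{k+1}),\qquad\bar a^2=\sum_ka_k^2,\qquad\bar r=\sum_kr_k'.\]
We may assume $\bar a,\bar r\le1$. We have $\mathcal V_k(\varphi_{k+1})=\int\pi_k\hat Q_k\varphi_{k+1}^2-\int\pi_k\varphi_k^2$ and $\Var(\varphi^2)\le4\Var\,\varphi$. Summing \eqref{eq:step} for the functions $\varphi_{k+1}^2$ therefore gives $\mathcal V\lesssim1+\sqrt{\mathcal V}$, and so $\mathcal V\lesssim1$. Summing \eqref{eq:step} for the functions $\varphi_{k+1}$ then gives
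\[\Big|\int\pi_0\varphi_0-\int\pi_N\varphi_N\Big|\lesssim\bar a+\bar r.\]
In the second case, replacing $\pi_0,\pi_N$ by $\rho(t_0),\rho(t_N)$ costs $O(\eta_0+\eta_N)=O(E_2)$. Since $\int\hat\rho(t_0)\varphi_0=\int\hat\rho(t_N)\varphi_N$, the theorem follows. \qed

\section{Omitted Proofs in Section \ref{sec:sched}}\label{app:cor}

For any power schedule, $\sum_k\zeta_k^4/\eta_k^2=R^4\epsilon^{-2}\sum_kh_k^2\lesssim R^4h$.

\begin{proof}[Proof of Corollary \ref{cor:brown}]
On $[t_0,1]$ we have $\gamma^2\asymp1-t$. For $p=1$ this gives $\eta_k\lesssim h$, $N\asymp\ell/h$ and $\sum_k\zeta_k\lesssim R$. Theorem~\ref{thm:upper} with $E_1$ gives $\Err\lesssim h(\sqrt\ell+R^4)$, so $h\asymp\varepsilon/\sqrt\ell$ suffices.

For the lower bound we may assume $N\le\ell^{3/2}/\varepsilon$. Then $N\le\delta^{-1/800}$ and $\log N\lesssim\log(\ell/\varepsilon)$. An accurate schedule has $N\ge2$ by \eqref{eq:ratio}, so Theorem~\ref{thm:brown} applies.
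\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
On $[t_0,1)$ we have $\gamma\asymp1-t$ and $|\dot\gamma|\lesssim1$. Put $\bar\eta=h\delta^{p-2}$, so that $\eta_k\lesssim\bar\eta$. Comparing sums with integrals gives
\[\sum_k\eta_k\lesssim\delta^{-1},\qquad\sum_k(\zeta_k+|\xi_k|)\lesssim R\ell,\qquad\sum_k|\eta_{k+1}-\eta_k|\lesssim\bar\eta\ell.\]
Theorem~\ref{thm:upper} with $E_2$ gives $\Err\lesssim\bar\eta^2\delta^{-1/2}+\bar\eta\ell^4$. Since $\varepsilon\ge\ell^8\sqrt\delta$, the choice $\bar\eta=c\varepsilon^{1/2}\delta^{1/4}$ suffices. The number of steps is of order $(\bar\eta\delta)^{-1}$ for $p>1$ and $(\bar\eta\delta^2)^{-1}$ for $p=0$.

For the lower bounds, every schedule has $\mathcal H\ge\delta^{-3}N^{-2}$, and a uniform one has $\mathcal H\gtrsim\min\{\delta^{-3},\delta^{-5}N^{-2}\}$. If $N$ is below a small multiple of the claimed bound, then $\mathcal H\ge C\varepsilon\ell^6\delta^{-1/2}\ge\ell^{12}$ with $C$ large. Theorem~\ref{thm:flat} then gives an instance with $\Err>\varepsilon$.
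\end{proof}

\end{document}
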